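# When Does the Greedy Policy Fail in Constrained RL with Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free algorithms for linear constrained MDPs choose actions by a soft-max. The reason, given by Ghosh, Zhou and Shroff, is that the greedy policy makes the reward and utility value functions discontinuous in the learned parameters, which breaks the covering argument. We ask whether it also breaks the algorithm, and find that the answer depends on the number of actions $A$. Greedy primal-dual LSVI-UCB, with no smoothing or rounding, has regret and constraint violation $\tilde O(\sqrt{d^3H^3T\log A})$. Here $d$ is the feature dimension, $H$ is the horizon, and $T=KH$ is the number of steps in $K$ episodes. The proof uses a self-normalized inequality for linear MDPs that requires no continuity. The factor $\sqrt{\log A}$, which is absent without constraints, cannot be removed. Already for $d=9$ and $H=2$, the greedy algorithm can overfit its own data and incur violation $\tilde\Omega(\min\{K,\sqrt{K\log A}\})$. Both bounds extend to every inverse temperature $\alpha\ge\sqrt K\log A$, with $\min\{\log A,\log\alpha\}$ in place of $\log A$. Finally, mixing the greedy actions at two nearby values of the dual variable removes all dependence on $A$.

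## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes its expected reward while keeping its expected utility above a threshold. For large state spaces, Ghosh, Zhou and Shroff [1] proposed a primal-dual version of LSVI-UCB [2]. It fits optimistic action-value functions $Q_r$ and $Q_g$ for reward and utility, and acts on the composite function $Q_r+YQ_g$. The dual variable $Y$ is adjusted using the estimated utility.

Their analysis turns on how the action is selected. LSVI-UCB reuses the same data at every step, so its regression error must be controlled uniformly over a class of value functions. This is usually done with a sup-norm cover. Under the greedy policy, an arbitrarily small change of parameters can switch the chosen action. The composite value barely moves, but its reward and utility parts jump, so no small cover need exist. For this reason [1] uses a soft-max, and later work has kept it [4, 5, 6].

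This argument rules out one method of proof. It does not produce a CMDP on which the greedy algorithm performs badly. We therefore ask:

> *Does the greedy policy actually fail in linear CMDPs, and if so, when and by how much?*

**Contribution.** Let $\alpha$ be the inverse temperature, with $\alpha=\infty$ meaning greedy, and put $L=\min\{\log A,\log\alpha\}$.

- **Greedy selection works.** For every $\alpha\in[\sqrt K\log A,\infty]$, regret and violation are $\tilde O(\sqrt{d^3H^3TL})$ (Theorem 1). If $A$ is polynomial in $T$, the greedy policy has the guarantee that [1] gives for the soft-max.
- **Linear MDPs do not need sup-norm covers.** Uniform self-normalized concentration holds for any class that has small covers on *finite sets of states* (Lemma 1). This applies to any algorithm and to discontinuous value functions.
- **The factor $\sqrt L$ is real.** For every bonus scale $\beta\ge1$ and every dual step size, some instance of constant dimension forces violation $\tilde\Omega(\min\{K,\sqrt{KL}\})$ (Theorem 2). With enough actions, the greedy algorithm has linear violation while estimating, in every episode, that the constraint holds.
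- **Two greedy actions suffice.** A rule supported on two actions per state achieves $\tilde O(\sqrt{d^3H^3T})$ with no dependence on $A$, even for continuous action sets (Theorem 3).

### 1.1 Related Work

Later results on linear CMDPs strengthen the performance criterion. They cover violation without cancellation [4], safety in every episode [5], strong regret without strict feasibility [6], and adversarial losses [7]. All of them use soft-max policies. Xie et al. [3] handle a similar discontinuity in Markov games by rounding the parameters to a net inside the algorithm, and [1, Appendix I] observes that this also works for CMDPs. To our knowledge, neither an upper nor a lower bound was known for the greedy algorithm without rounding (Table 1).

**Table 1.** Selection rules for primal-dual LSVI-UCB. Lower bounds are for fixed $d,H$ and match up to factors of $\log K$.

| Rule | Actions in support | Factor due to $A$ and $\alpha$ | Matching lower bound |
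|---|---|---|---|
| Soft-max, $\alpha\propto K\log A$ [1] | $A$ | $\log\log A$ | – |
| Greedy after rounding [1, 3] | 1 | none | – |
| **Greedy** | 1 | $\sqrt{\log A}$ | Theorem 2 |
| **Soft-max, any $\alpha\ge\sqrt K\log A$** | $A$ | $\sqrt L$ | Theorem 2 |
| **Secant rule** | 2 | none | – |

Lemma 1 combines two known ideas. The first is that barycentric spanners [8] give one measure dominating all transitions of a linear MDP. Zhou [6] uses this to count basis changes, while retaining the soft-max for concentration. The second is the coupling and symmetrization method of smoothed online learning [9, 10, 11]. We use these to obtain a self-normalized bound.

Theorem 2 has relatives in supervised learning. Empirical risk minimization over multiclass linear classifiers can lose a factor logarithmic in the number of labels [12]. Lower bounds for gradient descent store the sample in the iterate and decode it with a maximum [13]. We borrow this store-and-decode idea. The additional difficulty here is that exploration bonuses destroy the near-ties on which decoding depends. The secant rule rests on the envelope theorem [14].

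## 2 Problem Formulation

We use the model of [1]. An episodic CMDP has a standard Borel state space $\mathcal S$, at most $A$ actions ($A\ge2$), horizon $H$, kernels $\mathbb P_h$, and a fixed initial state $x_1$. Rewards $r_h$ and utilities $g_h$ are deterministic, lie in $[0,1]$, and are observed only at visited pairs. For $j\in\{r,g\}$, let $V^\pi_{j,h}$ be the value function of a policy $\pi$. We omit the argument $x_1$ when $h=1$.

**Performance Metric.** Given $b\in(0,H]$, let $V^*$ be the supremum of $V^\pi_{r,1}$ over policies with $V^\pi_{g,1}\ge b$. If $\pi_k$ is played in episode $k$, then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\pi_k}_{r,1}\big),\qquad \mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(b-V^{\pi_k}_{g,1}\big)\Big]_+ .$$

**Linear Function Approximation.**

**Assumption 1.** For a known map $\phi$ into the unit ball of $\mathbb R^d$, we have $\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $j_h(x,a)=\langle\phi(x,a),\theta_{j,h}\rangle$. The unknown parameters satisfy $\|\theta_{j,h}\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$ for all bounded measurable $V$.

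**Dual Problem and Slater's Condition.**

**Assumption 2.** Some policy has $V^\pi_{g,1}\ge b+\gamma$, where $\gamma>0$.

The attainable pairs of values form a convex set. Hence, as in [1, Lemma 1], there is $Y^*\in[0,H/\gamma]$ such that

$$V^\pi_{r,1}+Y^*(V^\pi_{g,1}-b)\le V^*\quad\text{for all }\pi. \tag{1}$$

## 3 Our Approach

We study the algorithm of [1], treating its selection rule as a parameter.

**Algorithm 1** (primal-dual LSVI-UCB with parameters $\beta,\eta,\xi$). Set $Y_1=0$ and write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$. In episode $k=1,\dots,K$:

1. Set $V^k_{j,H+1}=0$. For $h=H,\dots,1$ and $j\in\{r,g\}$, compute

$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad w^k_{j,h}=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[j_h(x_h^\tau,a_h^\tau)+V^k_{j,h+1}(x^\tau_{h+1})\big],$$

$$Q^k_{j,h}=\min\big\{\langle w^k_{j,h},\phi\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\;H-h+1\big\}.$$

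   Obtain $\pi_{h,k}$ from $(Q^k_{r,h},Q^k_{g,h},Y_k)$ by the selection rule. Set $V^k_{j,h}(x)=\sum_a\pi_{h,k}(a|x)Q^k_{j,h}(x,a)$.

2. Play $\pi_k$ for one episode.
3. Let $Y_{k+1}$ be the projection of $Y_k+\eta(b-V^k_{g,1})$ onto $[0,\xi]$.

**Truncation.** The original algorithm truncates at $H$. We truncate at $H-h+1$, as in [6], because the optimism step needs $Q^k_{j,h}\ge j_h+\mathbb P_hV^k_{j,h+1}$ for each $j$ separately. Our lower bound holds for both levels.

**Policy.** We consider three selection rules.

- The *soft-max* rule sets $\pi(a|x)\propto\exp\big(\alpha(Q_r+YQ_g)(x,a)\big)$.
- The *greedy* rule ($\alpha=\infty$) maximizes $Q_r+YQ_g$. Ties are broken either by lowest index or uniformly.
- The *secant* rule is defined as follows. Let $\rho=K^{-1/2}$ and

$$M(x,y)=\max_a(Q_r+yQ_g)(x,a),\qquad U(x)=\frac{M(x,Y+\rho)-M(x,Y)}{\rho}.$$

  Let $a_0$ and $a_1$ be maximizers at $y=Y$ and $y=Y+\rho$. Evaluating each at the other value of $y$ gives $Q_g(x,a_0)\le U(x)\le Q_g(x,a_1)$. The rule mixes $a_0$ and $a_1$ so that $V_g(x)=U(x)$.

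The secant rule costs two maximizations per state. Its policy is discontinuous, but its utility value is Lipschitz in the parameters.

## 4 Analysis

### 4.1 Main Results

Throughout, $c,C,C_1,\dots$ are positive absolute constants, $\iota=\log(4dT(1+\xi)/p)$, and $L=\min\{\log A,\log\alpha\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p\in(0,1)$ and $\alpha\in[1,\infty]$. Run Algorithm 1 with the soft-max or greedy rule, and with $\xi=2H/\gamma$, $\eta=\xi/(H\sqrt K)$ and $\beta=C_1dH\sqrt{\iota+L}$. With probability at least $1-p$,*

$$\mathrm{Regret}(K)\le C\sqrt{d^3H^3T\iota(\iota+L)}+\xi\sqrt{HT}+\frac{T\log A}{\alpha},$$

$$\mathrm{Violation}(K)\le C\sqrt{d^3H^3T\iota(\iota+L)}+\frac{T\log A}{\alpha}.$$

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $K\ge C$, and let $A$ and $\alpha\le\infty$ satisfy $L\ge C\log^2K$. Fix any $\beta\ge1$ and $\eta,\xi>0$. Then there is a CMDP satisfying Assumptions 1 and 2, with $d=9$, $H=2$ and at most $A$ actions, on which Algorithm 1 with the soft-max or greedy rule has*

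$$Y_1=\dots=Y_K=0\qquad\text{and}\qquad \mathrm{Violation}(K)\ge c\min\Big\{K,\sqrt{KL/\log K}\Big\}$$

*with probability at least $0.9$.*

**Theorem 3.** *With the secant rule, Theorem 1 holds with $L=0$ and without the terms $T\log A/\alpha$. The action set may be any compact metric space on which each $\phi(x,\cdot)$ is continuous.*

Fix $d$, $H$ and $\gamma$ as in Theorem 2, and suppose $\alpha\ge\sqrt K\log A$ and $L\ge C\log^2K$. Theorems 1 and 2 show that the worst-case violation under the best tuning is

$$\tilde\Theta\Big(\min\Big\{K,\ \sqrt{K\min\{\log A,\log\alpha\}}\Big\}\Big).$$

**Comparison with [1, 2].** The choice $\alpha\propto K\log A$ in [1] makes $L$ logarithmic in $K$ and doubly logarithmic in $A$. The soft-max therefore improves the worst case by more than logarithmic factors only when $\log A$ is more than polylogarithmic in $K$. In that regime the improvement is real, and the greedy algorithm can have linear violation once $\log A\ge K\log K$. Without a constraint, the regret bound of greedy LSVI-UCB does not depend on $A$ at all [2].

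**Remark 1.** Theorem 2 concerns Algorithm 1 in exact arithmetic. It is not a lower bound for all algorithms, as Theorem 3 shows. It is also not a claim of tightness in $d$ or $H$.

### 4.2 Outline of the Proof

**Step 1: Concentration without continuity.** Let $\mathcal V$ be a fixed class of measurable functions $\mathcal S\to[0,H]$. Define $\mathcal N(\mathcal V,\epsilon,n)$ as the least number such that, on every set of at most $n$ states, $\mathcal V$ has a sup-norm $\epsilon$-cover by that many $[0,H]$-valued functions. The cover may depend on the set.

**Lemma 1.** *Fix $k\le K$, $h$, $\epsilon>0$ and $\delta\in(0,1)$, and put $n=2K\lceil2d\log(8K/\delta)\rceil$. Let any algorithm generate $k-1$ episodes in a linear MDP, and let $\hat V\in\mathcal V$ be chosen measurably from these episodes. With probability at least $1-\delta$,*

$$\Big\|\sum_{\tau<k}\phi_h^\tau\big[\hat V(x^\tau_{h+1})-\mathbb P_h\hat V(x_h^\tau,a_h^\tau)\big]\Big\|_{(\Lambda_h^k)^{-1}}\le H\sqrt{d\log K+2\log\frac{4\mathcal N(\mathcal V,\epsilon,n)}{\delta}}+H\sqrt d+2\epsilon\sqrt K .$$

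The reason is that all next states can be drawn from a pool of $n$ states sampled before learning starts. Only the behavior of $\mathcal V$ on that pool matters.

**Step 2: Covering the value functions on a finite set.** Consider parameters $(w_r,w_g,W,Y)$ with $\|w_j\|\le H\sqrt K$, $0\preceq W\preceq H^2K\,I$ and $Y\in[0,\xi]$. Put

$$Q_j=\min\big\{\langle w_j,\phi\rangle+\sqrt{\phi^\top W\phi},\ H-h+1\big\},$$

and keep only the parameters for which $Q_r,Q_g\ge0$ everywhere. Let $\mathcal V_{j,h}$ consist of the resulting value functions $V_j$ under the selection rule, together with the zero function. Put $\mathcal V_{j,H+1}=\{0\}$.

**Lemma 2.** *We have $\log\mathcal N(\mathcal V_{j,h},8H/\sqrt K,n)\le Cd^2(\iota+\log n+L)$. For the secant rule, this holds with $L=0$.*

On $n$ states, a greedy policy is determined by at most $nA^2$ comparisons. A family with $O(d^2)$ parameters realizes few of their possible outcomes.

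**Step 3: From confidence bounds to regret and violation.** The two lemmas give the following estimate. Theorems 1 and 3 then follow by the primal-dual argument of [1].

**Lemma 3.** *In the setting of Theorem 1 or 3, suppose $\beta\le H\sqrt K$. With probability at least $1-p/2$, for all $k,h,j$ and at every state-action pair,*

$$0\le Q^k_{j,h}-j_h-\mathbb P_hV^k_{j,h+1}\le2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.$$

**Why do many actions cause failure?** The instance of Theorem 2 has $N\approx L/\log K$ randomly visited states. A tiny feature component records their table of visit counts in one entry of the inverse Gram matrix. Each of these states offers one action, called a *probe*, for every possible table. The probe for the true table has the largest bonus, and its utility is high or low according to the counts of that state. The greedy utility value is thus correlated with the sampling noise, which inflates the regression estimate by about $\sqrt{N/k}$.

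Playing a probe would lower its bonus and spoil the decoding. We therefore arrange that the bonuses force a cycle of four episodes, in which probes win only while the agent is heading elsewhere. Probes are never played, yet they enter the regression targets. The inflated estimate conceals a true shortfall, so the dual variable never moves.

## 5 Conclusion and Future Work

For fixed dimension and horizon, greedy selection costs a factor $\sqrt{\log A}$ in worst-case violation, up to factors of $\log K$. This cost can be removed by mixing two greedy actions. We have not improved the dependence on $d$ and $H$. It remains open whether the lower bound can be raised to $d^{3/2}\sqrt{KL}$ for every bonus scale. Lemma 1 may also apply to other discontinuous selection rules, such as equilibrium selection in linear Markov games.

---

**Organization of Appendix.** Appendices A and B prove Lemmas 1 and 2. Appendix C proves Lemma 3 and the upper bounds. Appendix D proves the lower bound. Appendix E states the results we quote.

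## A Proof of Lemma 1

Write $\phi_\tau=\phi_h^\tau$, $P_\tau=\mathbb P_h(\cdot|x_h^\tau,a_h^\tau)$, $X_\tau=x_{h+1}^\tau$ and $\|\cdot\|_*=\|\cdot\|_{(\Lambda_h^k)^{-1}}$. Since $\Lambda_h^k\succeq\sum_\tau\phi_\tau\phi_\tau^\top$, every real vector $v$ satisfies

$$\Big\|\sum_{\tau<k}\phi_\tau v_\tau\Big\|_*\le\|v\|_2. \tag{2}$$

**A dominating measure.** Choose features that form a basis of the span of all features, with volume at least half the supremum over such bases. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Let $\nu$ be the average of the transition laws of the chosen pairs. By linearity, $\mathbb P_h(\cdot|x,a)\le2d\,\nu$ for all $(x,a)$. The density is linear in $\phi(x,a)$, and hence jointly measurable.

**The coupling.** For each $\tau<k$ and $s\in\{+,-\}$, draw an infinite sequence of independent pairs $(Z,u)\sim\nu\otimes\mathrm{Unif}[0,1]$. Call all these draws the *pool*. Draw independent uniform signs $s_\tau$ as well.

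Once the action at step $h$ of episode $\tau$ is chosen, let $X_\tau^s$ be the first $Z$ in sequence $(\tau,s)$ with $2d\,u\le\frac{dP_\tau}{d\nu}(Z)$. This is rejection sampling with success probability $1/(2d)$. Move to $X_\tau=X_\tau^{s_\tau}$, and set aside $X'_\tau=X_\tau^{-s_\tau}$.

Given all randomness used earlier, $(X_\tau,X'_\tau)$ has law $P_\tau\otimes P_\tau$, and the subsequent run uses only $X_\tau$. The history therefore has the correct law. Given the whole history, the $X'_\tau$ are independent with laws $P_\tau$. Define

$$S=\sum_\tau\phi_\tau[\hat V(X_\tau)-P_\tau\hat V],\qquad S'=\sum_\tau\phi_\tau[\hat V(X'_\tau)-P_\tau\hat V].$$

**Bounding $S-S'$.** Let $\mathcal Z$ consist of the first $\lceil2d\log(8K/\delta)\rceil$ states of each sequence. Then $|\mathcal Z|\le n$, and all $X_\tau^\pm$ lie in $\mathcal Z$ except with probability $\delta/4$.

Condition on the pool. Take an $\epsilon$-cover of $\mathcal V$ on $\mathcal Z$ of size at most $\mathcal N=\mathcal N(\mathcal V,\epsilon,n)$, and extend its members by zero. For a member $V$,

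$$V(X_\tau)-V(X'_\tau)=s_\tau\big[V(X_\tau^+)-V(X_\tau^-)\big].$$

Both $\phi_\tau$ and the bracket are determined before $s_\tau$ is revealed, and the bracket lies in $[-H,H]$. Apply Lemma 8(a) to each member with failure probability $\delta/(4\mathcal N)$, and bound the approximation error by (2). Except with total probability $\delta/2$,

$$\|S-S'\|_*\le t:=H\sqrt{d\log K+2\log(4\mathcal N/\delta)}+2\epsilon\sqrt K .$$

**Removing $S'$.** Given the history, $\hat V$ and $\Lambda_h^k$ are fixed, so

$$\mathbb E\big[\|S'\|_*^2\mid\text{history}\big]\le\frac{H^2}4\sum_\tau\|\phi_\tau\|_*^2\le \frac{H^2d}4.$$

Thus $\|S'\|_*\le H\sqrt d$ with conditional probability at least $3/4$. Since $S$ is a function of the history,

$$\tfrac34\Pr\big(\|S\|_*>t+H\sqrt d\big)\le\Pr\big(\|S-S'\|_*>t\big)\le\delta/2.\qquad\square$$

## B Proof of Lemma 2

Let $\rho=K^{-1/2}$ and $Q=Q_r+YQ_g$. As in [2, Lemma D.6],

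$$\|Q_j-Q'_j\|_\infty\le\|w_j-w'_j\|+\|W-W'\|_F^{1/2}.$$

For $\epsilon'\le1$, the parameter set therefore splits into $\exp(Cd^2(\iota+\log(1/\epsilon')))$ *cells*, on each of which $Q_r$, $Q_g$ and $Y$ vary by at most $\epsilon'$. For two parameters in one cell,

$$|V_j(x)-V'_j(x)|\le\epsilon'+H\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1. \tag{3}$$

**The bound with $\log\alpha$.** This is the argument of [1]. By Lemma 10, policies in one cell differ by at most $2\alpha(1+\xi+H)\epsilon'$ in $\ell_1$. Take $\epsilon'=\rho/(2\alpha(1+\xi+H))$.

**The bound with $\log A$.** Fix $n$ states. Record the sign of $Q(x,a)-Q(x,a')-t$ for each of these states, each pair of actions, and each threshold

$$t=i\rho/\alpha,\qquad i=0,1,\dots,\lceil\rho^{-1}\log(A/\rho)\rceil.$$

Each sign is a fixed semialgebraic function of nine numbers. These are $Y$, $t$, $H-h+1$, and the values of $\langle w_r,\phi\rangle$, $\langle w_g,\phi\rangle$ and $\phi^\top W\phi$ at the two actions. By the Tarski–Seidenberg theorem, the sign is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in these numbers. The numbers are affine in the parameters, of which there are at most $(d+1)^2$. By Lemma 9, at most $\exp(Cd^2\log(nAK))$ records occur.

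Consider two parameters with the same record, and one of the $n$ states. The parameters have the same set of maximizers there, so their greedy policies agree.

For finite $\alpha$, take a common maximizer $a^*$. Put $u_a=\exp(-\alpha[Q(x,a^*)-Q(x,a)])$, and define $u'_a$ likewise. Either $u_a$ and $u'_a$ are both at most $\rho/A$, or their ratio lies in $[e^{-\rho},e^\rho]$. Hence $|u_a-u'_a|\le2\rho u_a+\rho/A$. Since $\|u\|_1\ge1$,

$$\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\le2\|u-u'\|_1/\|u\|_1\le6\rho .$$

Refine the cells with $\epsilon'=\rho$ according to the record. By (3), one function from each part gives a $7H\rho$-cover on the $n$ states.

**The secant rule.** We have $Q(x,a_0)=M(x,Y)$ and

$$Q(x,a_1)=M(x,Y)-\rho\,[Q_g(x,a_1)-U(x)]\ge M(x,Y)-\rho H.$$

Consequently,

$$V_g=U,\qquad M(\cdot,Y)-\rho H\le V_r+YU\le M(\cdot,Y). \tag{4}$$

On a cell, $M(x,Y)$ and $M(x,Y+\rho)$ vary by at most $(2+\xi+H)\epsilon'$. We can therefore choose $\epsilon'$, inverse polynomial in $K$, $H$ and $1+\xi$, so that $U$ and $M(\cdot,Y)-YU$ vary by at most $\rho$. By (4), both value functions then vary by at most $2H\rho$. $\square$

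## C Proof of Theorems 1 and 3

If $\beta>H\sqrt K$, the claimed bounds exceed $T$ and are trivial. Assume $\beta\le H\sqrt K$.

**Proof of Lemma 3.** For each $(k,h,j)$, apply Lemmas 1 and 2 with $\delta=p/(4T)$. Take $\hat V=V^k_{j,h+1}$ if its parameters meet the conditions defining $\mathcal V_{j,h+1}$, and $\hat V=0$ otherwise. If $C_1$ is large, then with probability $1-p/2$ each of the resulting sums $S$ has $\|S\|_{(\Lambda_h^k)^{-1}}\le\beta-H\sqrt d$.

On this event, fix $k$ and use backward induction on $h$. Suppose that $\hat V=V^k_{j,h+1}$ for both $j$, which is true for $h=H$. Then $0\le V^k_{j,h+1}\le H-h$. The vector $\bar w=\theta_{j,h}+\int V^k_{j,h+1}d\mu_h$ has norm at most $H\sqrt d$, and

$$w^k_{j,h}-\bar w=(\Lambda_h^k)^{-1}(S-\bar w).$$

Hence $|\langle\phi,w^k_{j,h}-\bar w\rangle|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}$. Since $\langle\phi,\bar w\rangle=j_h+\mathbb P_hV^k_{j,h+1}$ lies in $[0,H-h+1]$, both claimed inequalities survive truncation.

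In particular, $Q^k_{j,h}\ge0$. Also $\|w^k_{j,h}\|\le H\sqrt K$ by (2), and $\beta^2(\Lambda_h^k)^{-1}\preceq H^2KI$. The parameters at step $h$ thus meet the required conditions, which continues the induction. $\square$

**Regret and violation.** Each rule satisfies $V_r+YV_g\ge M(\cdot,Y)-\varepsilon_0$. For the soft-max and greedy rules, $\varepsilon_0=\log A/\alpha$ by Lemma 10. For the secant rule, $\varepsilon_0=H/\sqrt K$ by (4). Sum the lower bound of Lemma 3 along any feasible policy, and take the supremum over such policies. This gives

$$V^k_{r,1}+Y_kV^k_{g,1}\ge V^*+Y_kb-H\varepsilon_0 .$$

Summing the upper bound along $\pi_k$ gives

$$\sum_k(V^k_{j,1}-V^{\pi_k}_{j,1})\le E:=2\beta\sum_k\mathbb E_{\pi_k}\sum_h\|\phi(x_h,a_h)\|_{(\Lambda_h^k)^{-1}} .$$

By Azuma's inequality, Cauchy–Schwarz and Lemma 8(b), $E\le C\beta H\sqrt{dK\iota}$ with probability $1-p/2$.

For $Y\in[0,\xi]$, the dual update satisfies

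$$(Y_{k+1}-Y)^2\le(Y_k-Y)^2+2\eta(Y_k-Y)(b-V^k_{g,1})+\eta^2H^2.$$

Telescoping gives $\sum_k(Y-Y_k)(b-V^k_{g,1})\le\xi H\sqrt K$. With $D=\sum_k(b-V^{\pi_k}_{g,1})$, these estimates combine to

$$\mathrm{Regret}(K)+YD\le\xi H\sqrt K+T\varepsilon_0+(1+Y)E.$$

Taking $Y=0$ bounds the regret. If $D>0$, then (1) gives $\mathrm{Regret}(K)\ge-\xi D/2$. Taking $Y=\xi\ge2$ then yields $D\le2H\sqrt K+T\varepsilon_0+3E$. For the secant rule, $T\varepsilon_0=H^2\sqrt K$ is absorbed by the main term. $\square$

## D Proof of Theorem 2

Put

$$B=\lceil\beta^2\rceil,\qquad k_0=640B,\qquad k_1=C_2k_0,\qquad N=\min\{K,\lfloor L/(C_3\log K)\rfloor\}.$$

We choose $C_2\ge100$ large, then $\gamma\le10^{-3}$ small, then $C_3$ large, and finally the constant $C$ of the theorem. In particular, $K$ is large and $N\ge128\log K$. The symbols $O$ and $\Omega$ hide numerical constants independent of these choices.

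Until D.5 we assume $64k_0\le K$. The proof is unchanged if the truncation level at step 2 is $2$ rather than $1$.

### D.1 The instance

The states are $x_1$ and $y\in\{0,\dots,N\}$. A *table* is an array $\mathbf c=(c_{iy})$ of nonnegative integers, indexed by $i\in\{1,2\}$ and $0\le y\le N$, with sum at most $K$. There are at most $J=(K+1)^{2N+2}$ tables. With $o_1=9/8$, $o_2=10/8$ and $n_i=\sum_yc_{iy}$, define

$$\Sigma_{\mathbf c}(z)=\sum_{i=1}^2\Big[\sum_yc_{iy}z_{iy}^2-\frac{(\sum_yc_{iy}z_{iy})^2}{n_i+o_i}\Big],\qquad m_{\mathbf c}=\frac1{1+\Sigma_{\mathbf c}(z)}.$$

**Lemma 4.** *There are $z_{iy}\in(0,K^{-5}]$ and $\omega=K^{-O(N)}$ such that the numbers $m_{\mathbf c}$ lie in $[1/2,1]$ and are pairwise at least $\omega$ apart.*

*Proof.* The matrix of the quadratic form $\Sigma_{\mathbf c}$ has row sums $c_{iy}o_i/(n_i+o_i)$. Their sum over $y$ determines $n_i$, so the form determines $\mathbf c$. The product of all pairwise differences of the forms is therefore a nonzero polynomial of degree less than $J^2$.

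Hence this product is nonzero at some point with coordinates in $\{1,\dots,J^2\}/(J^2K^5)$. At that point, the values $\Sigma_{\mathbf c}$ are distinct rationals in $[0,1]$ with denominators $K^{O(N)}$. $\square$

Fix these $z_{iy}$, and put $z_{3y}=z_{4y}=0$. Set

$$\delta=K^{-10},\qquad \zeta=\frac{\delta\omega^2}K,\qquad o_3=\frac{11}8,\qquad o_4=o_3+\zeta,\qquad \Delta=\frac\gamma{80}\sqrt{\frac NK}+\frac{16\gamma k_0}K\le\frac\gamma2 .$$

**Actions.** Each action has a *type* in $\{1,2,3,4\}$. There are $K^2J$ identical *plain* actions of each type, followed by one action for each table. At states $y\ge1$, the table actions are called *probes*. At $x_1$ and $0$, they are further plain actions of type 1.

**Features.** Write $\mathbb R^9=\mathbb R^3\oplus\mathbb R^6$, with orthonormal basis $e_1,\dots,e_4,u,f$ for the second summand. Put $\chi_i=e_i/\sqrt{o_i}$.

- At $x_1$, type $i$ has feature $\psi_i\in\mathbb R^3$. The vectors $\sqrt3\psi_1,\dots,\sqrt3\psi_4$ are $(1,1,1)$, $(1,1,-1)$, $(1,-1,1)$ and $(1,-1,-1)$.
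- At $y$, a plain action of type $i$ has feature $\chi_i+z_{iy}u$.
- At $y\ge1$, the probe for $\mathbf c$ has type $s=4$ if $c_{2y}>c_{1y}$, and type $s=3$ otherwise. Its feature is

$$(1-\delta)\chi_s+\delta\chi_{7-s}+\sqrt{\frac\delta{4k_0}}\Big(\sqrt{2m_{\mathbf c}}\;u+\sqrt{1-m_{\mathbf c}^2}\;f\Big).$$

All features have norm at most one.

**Transitions.** From $x_1$, types 1 and 2 lead to the uniform law $\mathsf U$ on $\{1,\dots,N\}$. Every other pair leads to the point mass $\mathsf D$ at state $0$. This is realized at both steps by

$$\mu=\Big(\tfrac{\sqrt3}2(\mathsf U+\mathsf D),\ \tfrac{\sqrt3}2(\mathsf U-\mathsf D),\ 0,\ \sqrt{o_1}\,\mathsf D,\dots,\sqrt{o_4}\,\mathsf D,\ 0,\ 0\Big).$$

For $|V|\le1$, we have $\|\int Vd\mu\|^2\le3+\sum_io_i\le9$.

**Rewards and utilities.** Listed by type, let

$$r_1=K^{-3}(3,2,1,0),\qquad r_2=0,\qquad g_1=(0,\gamma,0,\gamma),\qquad g_2=(\gamma,0,\gamma-\Delta,0).$$

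The only linear relation among the $\psi_i$ has coefficients $\sigma=(1,-1,-1,1)$. Since $r_1$ and $g_1$ are orthogonal to $\sigma$, they are given by parameters in $\mathbb R^3$ of norm less than one. Take $\theta_{g,2}=\sum_ig_2(i)o_i\chi_i$, which has norm at most $2\gamma$. A probe then has the utility of its type, up to an error of $\delta$.

Let $b=\gamma$. Playing type 2 and then type 1 earns utility $b+\gamma$, so both assumptions hold. Playing plain type $i$ at both steps earns $b$ for $i\ne3$, and $b-\Delta$ for $i=3$.

**Regular runs.** Call an action *good* if its $Q_r$-value is within $\varepsilon=\zeta K^{-3}$ of the maximum at its state. Both $1/\varepsilon$ and the number of actions are $K^{O(N)}$, whereas $A,\alpha\ge K^{C_3N}$. So there are at most $A$ actions. Moreover, when $Y_k=0$, the policy gives good actions probability at least $1-K^{-10}$ at every state.

The run is *regular at $k$* if $Y_1=\dots=Y_k=0$ and every action played before episode $k$ was good and plain. In D.2–D.4 we assume that the run is regular at $k$, and we drop the superscript $k$.

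### D.2 The two regressions

**Step 2.** Let $n_i$ count the past plays of type $i$ at step 2, and put $p_i=1/(n_i+o_i)$. Let $\mathbf c^*$ be the table that counts plays of types 1 and 2 at each state, and put $m=m_{\mathbf c^*}$.

The only off-diagonal entries of $\Lambda_2$ link $u$ with $e_1$ and $e_2$. The Schur complement at $u$ equals $1/m$. Block inversion gives

$$\|\phi\|^2_{\Lambda_2^{-1}}=p_i+m(z_{iy}-\bar z_i)^2\qquad\text{(plain, type $i$)}, \tag{5}$$

$$\|\phi\|^2_{\Lambda_2^{-1}}=p_s+\delta\Big[-2p_s+\delta(p_3+p_4)+\frac{1+m^2-(m-m_{\mathbf c})^2}{4k_0}\Big]\qquad\text{(probe $\mathbf c$, type $s$)}. \tag{6}$$

Here $\bar z_i=p_i\sum_yc^*_{iy}z_{iy}$ for $i\le2$, and $\bar z_3=\bar z_4=0$. Thus every action of type $i$ has squared norm within $2K^{-10}$ of $p_i$.

Since $r_2=0$, the function $Q_{r,2}$ is just the truncated bonus. Using $\beta\le\sqrt K$ and $p_i\ge1/(K+1)$, we obtain

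$$|V_{r,2}(y)-\bar V|\le K^{-8}\ \text{ for all }y,\qquad\text{where }\bar V=\min\{1,\beta\max_i\sqrt{p_i}\}. \tag{7}$$

**Step 1.** Let $\ell_i$ count the past plays of type $i$ at step 1. Put

$$q_i=\frac1{\ell_i+3/4},\qquad R=\sum_iq_i,\qquad G_{il}=\psi_i^\top\Lambda_1^{-1}\psi_l.$$

Since $\frac34\sum_i\psi_i\psi_i^\top=I$ on $\mathbb R^3$, we have $\Lambda_1=\sum_i\psi_i\psi_i^\top/q_i$ there. The matrix $(G_{il}/\sqrt{q_iq_l})$ is therefore the orthogonal projection onto the complement of the vector $(\sigma_i\sqrt{q_i})_i$. Hence

$$G_{il}=q_i\mathbf 1\{i=l\}-\sigma_i\sigma_l\,q_iq_l/R .$$

The fitted value at $\psi_i$ gives weight $G_{il}$ to each past sample of type $l$. We have $1/k\le G_{ii}\le\min\{1,q_i\}$ and $\sum_l|G_{il}|=2G_{ii}$. Furthermore,

$$\sum_l\ell_l|G_{il}|\le4,\qquad \sum_l\ell_lG_{il}v_l=v_i-\frac34\sum_lG_{il}v_l\quad\text{for }v\perp\sigma. \tag{8}$$

In particular, a constant target is shrunk by the factor $1-\lambda_i$, where

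$$\lambda_i=\frac32\sum_{l:\sigma_l\ne\sigma_i}\frac{q_iq_l}R\in\Big[0,\frac32G_{ii}\Big].$$

By (7) and (8), the value of $Q_{r,1}$ at type $i$ before truncation is

$$\tilde Q(i)=\bar V(1-\lambda_i)+\beta\sqrt{G_{ii}}+r_1(i)+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le5K^{-3}G_{ii}+4K^{-8}. \tag{9}$$

**Lemma 5.** *Let $i$ be a least played type and $i'$ a most played type at step 1, with $\ell_i<\ell_{i'}$. Then*

$$G_{ii}-G_{i'i'}\ge\frac1{2K^2},\qquad\lambda_i-\lambda_{i'}\le\frac32(G_{ii}-G_{i'i'}).$$

*Proof.* Let $l,l'$ be the other two types. Then

$$G_{ii}-G_{i'i'}=\frac{(q_i-q_{i'})(q_l+q_{l'})}R\ge\frac{(q_i-q_{i'})q_{i'}}{2q_i}\ge\frac{q_{i'}^2}2 ,$$

which gives the first claim. If $\sigma_i=\sigma_{i'}$, the second claim holds with equality. Otherwise, label the types so that $\sigma_l=\sigma_{i'}$. Then

$$\tfrac23R(\lambda_i-\lambda_{i'})=(q_i-q_{i'})q_l+q_{i'}(q_l-q_{l'})\le(q_i-q_{i'})(q_l+q_{l'}).\qquad\square$$

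### D.3 The cycle of four episodes

**Lemma 6.**

*(a) If $k\le k_0$, the policy selects a probe with probability at most $K^{-2}$ at every state.*

*(b) Let $k=4n+i>k_0$ with $i\in\{1,2,3,4\}$. At each step, the types $l<i$ have been played $n+1$ times, and the other types $n$ times. All good actions at $x_1$ and at $0$ have type $i$. At $y\ge1$, all good actions have type $i$ if $i\ne3$, and they are plain if $i\le2$.*

*(c) If $k=4n+3>k_1$, the only good action at $y\ge1$ is the probe for $\mathbf c^*$.*

*Proof.* (a) Here $p_s\ge1/(2k_0)$, so the bracket in (6) is negative. No probe has a larger value than the best plain action. That action has $K^2J$ copies, all of which precede the probes, and there are at most $J$ probes.

(b) We use a fact about four counters that start at zero and are incremented one at a time. Suppose that a largest counter of value at least $n_*$ is incremented only when all four are equal. By induction, either all counters are at most $n_*$ or they differ by at most one. After $4n_*$ or more increments, they therefore differ by at most one.

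*Balance at step 2.* Suppose $n_{i'}\ge4B$ and $n_l<n_{i'}$. Actions of type $i'$ have value below $2/3$, and $p_l-p_{i'}=\Omega(K^{-2})$. So type $i'$ has no good action, and the fact applies with $n_*=4B$. In particular, after $160B$ episodes every $n_l$ is at least $40B$, and $\bar V\le1/6$.

*Balance at step 1.* Take $i,i'$ as in Lemma 5, with $\ell_{i'}\ge160B$. Then $\bar V\le1/6$ and $\tilde Q(i')<1/2$. Since $\beta\ge1$ and $G_{ii}\le1$, equation (9) gives

$$\tilde Q(i)-\tilde Q(i')\ge\Big(\frac12-\frac14\Big)(G_{ii}-G_{i'i'})-O(K^{-3})=\Omega(K^{-2}).$$

So type $i'$ is not good, and the fact applies with $n_*=160B$. After $k_0$ episodes, all eight counts equal $160B$. From then on, $Q_r$ is never truncated.

*The order within a cycle.* We use induction on $k=4n+i$. At step 1, the types $l<i$ are not good, as just shown. The types $l\ge i$ share the same $G_{ll}$, and type $i$ has the smallest $\lambda_l$ among them. Indeed, these $\lambda_l$ are all equal when $i=1$ or $3$, and $\lambda_2=\lambda_3<\lambda_4$ when $i=2$. Type $i$ also has a reward advantage of at least $K^{-3}$ over the later types. Since $G_{ll}\le1/160$, the errors in (9) cancel less than half of this advantage. Thus only type $i$ is good at $x_1$.

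At step 2, $p_i$ exceeds every other $p_l$ by $\Omega(K^{-2})$, with one exception: for $i=3$, we have $\zeta K^{-2}\le p_3-p_4\le\zeta$. Plain actions of types 3 and 4 have squared norms exactly $p_3$ and $p_4$, so their values still differ by more than $\varepsilon$. This proves the claims about good actions.

Finally, types 3 and 4 at step 1 lead to state $0$. An episode with good actions therefore plays type $i$ at both steps, which continues the induction.

(c) Here $2p_s\le1/(8k_0)$. By (6), the squared norm of the probe for $\mathbf c^*$ exceeds that of every plain action by at least $\delta/(8k_0)-\zeta$. It exceeds that of every other probe by at least $\delta\omega^2/(4k_0)-\zeta$. Both gaps are at least $\zeta$, so the gap in value is at least $\zeta/2>\varepsilon$. $\square$

### D.4 The estimated utility never falls below $b$

Draw independent uniform labels $X_1,\dots,X_K\in\{1,\dots,N\}$ in advance. Use $X_k$ as the next state if episode $k$ starts with type 1 or 2. For $t\le(K+1-k_0)/4$, define

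$$S_y(t)=\sum_{s=0}^{t-1}\big(\mathbf 1\{X_{k_0+4s+2}=y\}-\mathbf 1\{X_{k_0+4s+1}=y\}\big),\qquad F_t=\sum_{y=1}^N[S_y(t)]_+ .$$

Let $\mathcal F$ be the event that $F_t\ge\frac t8\sqrt{N/K}$ for all such $t\ge1000$. We first show that $\Pr(\mathcal F)\ge0.99$.

The variable $S_y(t)$ is symmetric. It has variance $v\ge t/N$ and fourth moment at most $v+3v^2$. Hölder's inequality gives $\mathbb E|S_y(t)|\ge v/\sqrt{1+3v}$, so

$$\mathbb EF_t\ge\tfrac14\min\{t,\sqrt{tN}\}.$$

Changing one of the $2t$ labels changes $F_t$ by at most one. By McDiarmid's inequality, $F_t\ge\frac18\min\{t,\sqrt{tN}\}\ge\frac t8\sqrt{N/K}$ except with probability $e^{-\min\{t,N\}/64}$. These probabilities sum to less than $0.01$.

**Lemma 7.** *On $\mathcal F$, if the run is regular at $k$, then $V^k_{g,1}\ge b$.*

*Proof.* **Early episodes.** We have $w_{g,2}=(I-\Lambda_2^{-1})\theta_{g,2}$, so $|Q_{g,2}-Q_{r,2}|\le2\gamma$. By (7), every utility target at step 1 is within $4\gamma$ of $\bar V$. Now use (8), together with $0\le\bar V\le\beta$ and $1-\lambda_i\ge-G_{ii}/2$. For every type $i$,

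$$Q_{g,1}(x_1,i)\ge\min\Big\{2,\ \frac\beta{2\sqrt k}-16\gamma\Big\}. \tag{10}$$

Since $k_1\le1280C_2\beta^2$, the right side is at least $\gamma$ for all $k\le k_1$, once $\gamma$ is small enough.

**Later episodes.** Let $k=4n+i>k_1$. The vector $\theta_{g,2}$ and all features at step 2 have $\Lambda_2^{-1}$-norm $O(k^{-1/2})$, and $Q_{g,2}$ is not truncated. Hence $Q_{g,2}=Q_{r,2}+g_2+O(1/k)$.

By Lemma 6, the good actions at a state $y$ share one type. Let $\tilde g(y)$ be the utility of that type. Then $V_{g,2}(y)=\bar V+\tilde g(y)+O(1/k)$.

Let $i_\tau$ be the first type played in episode $\tau$, and let $y_\tau$ be the state reached. Apply (8) to the targets $g_1(l)+g_2(i)+\bar V$. Use (10) for the actions that are not good, which have total probability at most $K^{-10}$. This gives

$$V_{g,1}\ge g_1(i)+g_2(i)+\underbrace{\sum_{\tau<k}G_{i\,i_\tau}\big[\tilde g(y_\tau)-g_2(i)\big]}_{\Gamma}+\frac\beta{\sqrt k}-O(1/k). \tag{11}$$

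If $i\ne3$, then $\Gamma=0$ and $g_1(i)+g_2(i)=b$.

If $i=3$, the counts in Lemma 6(b) give $G_{31}=-G_{32}=1/(k+2)$. Put $D_y=c^*_{2y}-c^*_{1y}$. Let $D'_y$ be the number of visits to $y$ after type 2 at step 1, minus the number after type 1. By Lemma 6(c), the good action at $y\ge1$ has type 4 exactly when $D_y>0$. Therefore

$$\Gamma=\frac{\gamma-\Delta}{k+2}\sum_{y\ge1}D'_y\,\mathbf 1\{D_y>0\}.$$

Let $t=(k+1-k_0)/4$, so that $t\ge(k+2)/5\ge1000$. Each of $D$ and $D'$ differs from $S(t)$ only through the first $k_0$ episodes, and hence by at most $k_0$ in $\ell_1$. Also,

$$S_y\mathbf 1\{D_y>0\}\ge[S_y]_+-|S_y-D_y|.$$

The sum in $\Gamma$ is thus at least $F_t-2k_0$. On $\mathcal F$, using $\Delta\le\gamma/2$,

$$\Gamma\ge\frac\gamma{80}\sqrt{N/K}-O(B/k)\ge\Delta-O(B/k).$$

In all four cases, (11) yields $V_{g,1}\ge b+\beta/\sqrt k-O(B/k)$. Since $\beta\ge\sqrt{B/2}$ and $k>640C_2B$, this is at least $b$ when $C_2$ is large. $\square$

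### D.5 Combining the pieces

**The case $64k_0\le K$.** The run is regular at $1$. If it is regular at $k$, then by Lemma 6 both actions of episode $k$ are good and plain, except with conditional probability $2K^{-2}$. On $\mathcal F$, Lemma 7 also gives $Y_{k+1}=0$. The run is therefore regular at every $k\le K$ with probability at least $0.99-2/K\ge0.9$.

On this event, $V^{\pi_k}_{g,1}\le b+\gamma$ for $k\le k_0$. For $k=4n+i>k_0$, Lemma 6(b) gives

$$V^{\pi_k}_{g,1}\le b-\Delta\mathbf 1\{i=3\}+4\gamma K^{-10}.$$

At least $K/8$ of the latter episodes have $i=3$. Hence

$$\mathrm{Violation}(K)\ge\frac{K\Delta}8-\gamma k_0-4\gamma K^{-9}\ge\frac\gamma{640}\sqrt{KN},$$

which is the claimed bound.

**The case $64k_0>K$.** Now $\beta/\sqrt K\ge3\gamma$, and a simpler instance suffices. Every transition leads to state $0$, and all actions at $x_1$ have feature $e_3$ and utility $0$. At state $0$, there are $K^2$ actions with feature $e_1$ and utility $0$, followed by one action with feature $e_2$ and utility $4\gamma$. Let $r=0$ and $b=3\gamma$.

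Then $V^k_{g,1}\ge\min\{2,\beta/\sqrt k\}\ge b$, so $Y_k=0$ throughout. Whenever $e_1$ and $e_2$ have been played equally often, $e_2$ is chosen with probability at most $K^{-2}$. With probability at least $1-1/K$, it is therefore played at most $K/2$ times.

By Azuma's inequality, its selection probabilities then sum to at most $5K/8$, except with a further probability $e^{-\Omega(K)}$. The violation is at least $3\gamma K-\frac52\gamma K=\gamma K/2$. $\square$

## E Supporting Results

**Lemma 8** ([15]). *Let $\phi_1,\phi_2,\dots$ lie in the unit ball of $\mathbb R^d$, and put $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$.*

*(a) Suppose the $\phi_\tau$ are predictable and the $\epsilon_\tau\in[-H,H]$ are martingale differences. With probability at least $1-\delta$,*

$$\Big\|\sum_{\tau<k}\phi_\tau\epsilon_\tau\Big\|^2_{\Lambda_k^{-1}}\le H^2\big(d\log k+2\log(1/\delta)\big).$$

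*(b) For any such sequence, $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$.*

**Lemma 9** (Warren's theorem, in the form given in [16]). *Any $m$ real polynomials of degree at most $D\ge1$ in $l$ variables realize at most $(8eDm)^l$ sign vectors in $\{-,0,+\}^m$.*

**Lemma 10** (see [1, Appendices C and E]). *Let $\pi$ and $\pi'$ be the soft-max distributions of $q,q'\in\mathbb R^A$ at inverse temperature $\alpha$. Then*

$$\langle\pi,q\rangle\ge\max_aq_a-\frac{\log A}\alpha,\qquad\|\pi-\pi'\|_1\le2\alpha\|q-q'\|_\infty .$$
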